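# The Condition Number of Hilbert-Space Lifting for Multiobjective Optimization over Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hilbert-space lifting represents a measure by its Brenier map from a base measure. It yields proximal gradient methods that minimize several Kullback–Leibler (KL) divergences at once (Nguyen, 2026). The known linear rates of these methods require strongly convex potentials and draw no curvature from the entropy. We identify the quantity that actually governs them. For every log-concave target $e^{-V}$, we determine the best constant in Talagrand's inequality for the lifted distance, uniformly over the base, up to a universal factor. It is an explicit supremum $\mathsf M(V)$ over pairs of points. For every fixed family of convex, $L$-smooth potentials, this gives a condition number $\bar\varkappa$. In the worst case over the base and the start, halving the Pareto merit function takes $\Theta(\bar\varkappa)$ steps without momentum and $\Theta(\sqrt{\bar\varkappa})$ steps with the best momentum. The number $\bar\varkappa$ can be finite for potentials with flat regions, and infinite for a smooth planar target that satisfies a log-Sobolev inequality. We also show that the lifted inequality holds with constant $2/m$ for all tensor powers of a target exactly when its potential is $m$-strongly convex.

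## 1. Introduction

A distribution that must serve several targets $\pi_i\propto e^{-V_i}$ can be sought as a Pareto solution of
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\big(G_1(\mu),\dots,G_K(\mu)\big),\qquad G_i(\mu)=\mathrm{KL}(\mu\|\pi_i).\tag{1}$$
Nguyen (2026) lifts (1) to the cone of Brenier maps from a base measure $\nu$, and runs a proximal gradient method (MWPG) and accelerated versions (MWAPG) on this cone. For $m$-strongly convex, $L$-smooth potentials, these need $O(L/m)$ and $O(\sqrt{L/m})$ steps per digit, whatever the base. For $m=0$, the guarantees are sublinear.

In Wasserstein space, strong convexity is far from necessary. The entropy spreads mass across flat regions, and a log-Sobolev inequality already gives exponential convergence of the gradient flow. Lifting changes the metric, so we ask: *how much of this help from the entropy survives, and what is the condition number of the lifted problem?*

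The answer has a closed form. For a convex potential $V$ on $\mathbb R^d$, put
$$c_V(x,y)=d\log\frac{e^{V(x)/d}+e^{V(y)/d}}2-V\Big(\frac{x+y}2\Big),\qquad \mathsf M(V)=\sup_{x,y}\frac{|x-y|^2}{1+c_V(x,y)}.\tag{2}$$
With $V_\lambda=\sum_i\lambda_iV_i$ and $\Delta_K$ the unit simplex, the condition number is
$$\bar\varkappa=L\,\overline{\mathsf M},\qquad \overline{\mathsf M}=\sup_{\lambda\in\Delta_K}\mathsf M(V_\lambda).\tag{3}$$

There are two difficulties. The base is arbitrary, so no regularity of the Brenier maps is available. Also, pointwise convexity arguments do not control displacements inside a region where $V$ is flat. We overcome both by inserting a bounded weight, built from $V$, into the change of variables formula. **We prove the following.**

**A lifted Talagrand inequality.** For every base, the squared distance between the Brenier maps to $\mu$ and to $\pi\propto e^{-V}$ is at most $58\,\mathsf M(V)\,\mathrm{KL}(\mu\|\pi)$. For each log-concave $\pi$, this is optimal up to a universal factor (Theorem 4.1).

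**Matching complexity bounds for every instance.** The worst-case halving time is $\Theta(\bar\varkappa)$ for MWPG and $\Theta(\sqrt{\bar\varkappa})$ with acceleration (Theorems 5.2 and 5.3). The lower bounds hold for each fixed family of targets.

**The price of lifting.** Lifting can multiply the Talagrand constant by a factor of order $d$, or make it infinite. Among product targets, strong convexity is necessary for a dimension-free constant (Section 6).

## 2. Related work

**Optimization over transport maps.** Tanaka (2023), Nylöf et al. (2026) and Nguyen (2026) analyse accelerated methods on spaces of maps. Dumont et al. (2026) study the gradient flow on the cone. The linear rates in these works come from strong convexity. The multiobjective subproblem is due to Tanabe et al. (2023a).

**Error bounds.** The link between quadratic growth, linear convergence and restarts is classical (Bolte et al., 2017; Necoara et al., 2019). Tanabe et al. (2023b) obtain a multiobjective linear rate from a proximal Polyak–Łojasiewicz inequality. Section 5 adapts such arguments. What is new is the evaluation of the growth constant.

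**Transport inequalities.** For $m$-strongly convex $V$, the lifted inequality with constant $2/m$ is Kolesnikov's two-map Talagrand inequality; see Kolesnikov (2013) and Gozlan et al. (2026, Lemma 2.2). This is the closest earlier result. Transport inequalities with a cost built from $V$ appear in Bobkov and Ledoux (2000) and Cordero-Erausquin (2017), and our estimate (12) is a two-map relative of them. The function $c_V$ measures the slack in Borell's (1975) condition that $\pi^{-1/d}$ be convex. Our bounded weight is inspired by Holley and Stroock (1987) and by the weighted estimates of Donnelly and Fefferman (1983). Our lower bounds use the truncated cones of Kannan et al. (1995), and degenerate bases in the spirit of Carlier et al. (2010).

**Stability of Brenier maps.** Stability estimates in $\mathcal W_2$ restrict the base (Delalande and Mérigot, 2023) or assume a regular Brenier map (Manole et al., 2024). For log-concave bases and bounded targets, the sharp exponent is $1/3$ and the constant grows with $d$ (Wang and Wang, 2026). Together with Talagrand's inequality, this bounds the lifted distance by a multiple of $\mathrm{KL}^{1/6}$. Linear rates need $\mathrm{KL}^{1/2}$.

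## 3. Setting

**Notation.** A *base* is an absolutely continuous $\nu\in\mathcal P_2$, and $\|\cdot\|_\nu$ is the norm of $\mathcal L^2(\nu;\mathbb R^d)$. We identify measures with their densities. For a convex body $C$, the measure $\pi_C$ is $\pi$ conditioned on $C$. The midpoint gap of a function $f$ is
$$\delta f(x,y)=\tfrac12f(x)+\tfrac12f(y)-f\big(\tfrac{x+y}2\big).$$
In this notation,
$$c_V(x,y)=\delta V(x,y)+\chi\big(V(y)-V(x)\big),\qquad \chi(t)=d\log\cosh\frac t{2d}.\tag{4}$$

**Assumption 3.1.** We have $K\ge1$. Each $V_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with $\int e^{-V_i}<\infty$.

This assumption is in force in all statements about (1).

**Hilbert-space lifting.** Write $Z_\rho$ for the Brenier map from $\nu$ to $\rho\in\mathcal P_2$. These maps form a closed convex cone $\mathcal K_\nu$, on which $\tilde G_i(X)=G_i(X_\#\nu)$ is convex (Nguyen, 2026, Lemma 3.2). Let $T(\pi)$ and $T_\nu(\pi)$ be the least constants in $[0,\infty]$ such that, for all $\mu\in\mathcal P_2$,
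$$\mathcal W_2^2(\mu,\pi)\le T(\pi)\,\mathrm{KL}(\mu\|\pi),\qquad \|Z_\mu-Z_\pi\|_\nu^2\le T_\nu(\pi)\,\mathrm{KL}(\mu\|\pi).$$
The first is Talagrand's (1996) inequality. Since $(Z_\mu,Z_\pi)$ is a coupling, $T\le T_\nu$.

**Pareto set and merit function.** Let $\pi_\lambda\propto e^{-V_\lambda}$. The functional $\sum_i\lambda_iG_i$ differs from $\mathrm{KL}(\cdot\|\pi_\lambda)$ by a constant. By Nguyen (2026, Proposition 3.3), the weakly Pareto points are the $\pi_\lambda$, and for $\mu$ of finite entropy
$$u_0(\mu):=\sup_\rho\min_i\big[G_i(\mu)-G_i(\rho)\big]=\min_{\lambda\in\Delta_K}\mathrm{KL}(\mu\|\pi_\lambda).\tag{5}$$
Because $e^{-V_\lambda}\le\sum_ie^{-V_i}$, the map $\lambda\mapsto\pi_\lambda$ is continuous in total variation. The *error-bound constant* $\mathcal E(\nu)$ is the least constant such that
$$\inf_\lambda\|Z_\mu-Z_{\pi_\lambda}\|_\nu^2\le\mathcal E(\nu)\,u_0(\mu)$$
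for all $\mu\in\mathcal P_2$ of finite entropy. For $K=1$ it equals $T_\nu(\pi_1)$.

**Classical facts.** We use three.

- **(F1)** (McCann, 1995.) Suppose a coupling has cyclically monotone support and an absolutely continuous first marginal. Then it is induced by the gradient of a convex function, and the marginals determine this gradient almost everywhere. Cyclical monotonicity of the support passes to narrow limits.
- **(F2)** (McCann, 1997, Section 4.) Let $\varphi$ be convex on an open convex set $U$, with Alexandrov Hessian $D^2\varphi$. Then $\int_Uf(\nabla\varphi)\det D^2\varphi\le\int f$ for Borel $f\ge0$. If $\nabla\varphi$ pushes a density $\nu$ to a density $\rho$, then $\nu=\rho(\nabla\varphi)\det D^2\varphi$ holds $\nu$-a.e.
- **(F3)** (Prékopa, 1973.) Marginals and convolutions of log-concave functions are log-concave.

## 4. The condition number of the lifted problem

Our main result concerns one target and needs no smoothness. Here $V$ may take the value $+\infty$. The points in (2) then range over the interior $\Omega$ of $\{V<\infty\}$.

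**Theorem 4.1 (Lifted Talagrand inequality).** *For every log-concave probability density $\pi=e^{-V}$ on $\mathbb R^d$,*
$$\frac{\mathsf M(V)}{324}\ \le\ \sup_C\,T(\pi_C)\ \le\ \sup_\nu\,T_\nu(\pi)\ \le\ 58\,\mathsf M(V),$$
*where $C$ ranges over the convex bodies in $\Omega$ and $\nu$ over all bases.*

The middle inequality explains the cost of lifting. A base can isolate any convex piece of the target, however small its mass. The outer inequalities show that nothing worse happens, up to a universal factor. The proof is in Appendices A and B.

The same constant controls the distance to the whole Pareto set. When it is infinite for some Pareto point, one base already witnesses this.

**Theorem 4.2 (Error bound).**

*(a) $\overline{\mathsf M}/324\le\sup_\nu\mathcal E(\nu)\le58\,\overline{\mathsf M}$.*

*(b) If $\mathsf M(V_\lambda)=\infty$ for some $\lambda$, then $\mathcal E(\nu)=\infty$ for some compactly supported base $\nu$.*

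Implementations usually take a Gaussian base. Gaussian bases already detect the restriction of the target to any line.

**Proposition 4.3 (Gaussian bases).** *Let $\pi=e^{-V}$ with $V$ finite and convex. Let $\sigma^2$ be the variance of the density proportional to $t\mapsto e^{-V(x_0+te)}$, where $x_0\in\mathbb R^d$ and $|e|=1$. Then the supremum of $T_\nu(\pi)$ over Gaussian bases is at least $2\sigma^2$.*

## 5. Convergence analysis

A *start* is a map $X^0=X^{-1}\in\mathcal K_\nu$ whose pushforward has finite entropy. Let $\tilde F_i(X)=\int V_i(X)\,d\nu$. The methods of Nguyen (2026) form $Y^k=X^k+\gamma_k(X^k-X^{k-1})$ and take for $X^{k+1}$ the minimizer over $Z\in\mathcal K_\nu$ of
$$\max_i\Big[\tilde F_i(Y^k)+\langle\nabla V_i\circ Y^k,Z-Y^k\rangle_\nu+(\tilde G_i-\tilde F_i)(Z)-\tilde G_i(X^k)\Big]+\frac L2\|Z-Y^k\|_\nu^2 .$$
We write $\mu_k=X^k_\#\nu$. MWPG uses $\gamma_k=0$. MWAPG-C uses $\gamma_k=(t_k-1)_+/t_{k+1}$, where $t_0=0$ and $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$. MWAPG-SC uses a constant in $[0,1)$. We need one property of the step.

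**Lemma 5.1 (Nguyen, 2026, Lemma 5.1).** *The step is well defined, and there is $\lambda^k\in\Delta_K$ such that, for all $W\in\mathcal K_\nu$,*
$$\Theta_k:=\max_i\big[G_i(\mu_{k+1})-G_i(\mu_k)\big]\le\sum_i\lambda_i^k\big[\tilde G_i(W)-\tilde G_i(X^k)\big]+\frac L2\|W-Y^k\|_\nu^2-\frac L2\|W-X^{k+1}\|_\nu^2.\tag{6}$$

Theorem 4.1 turns this into linear rates, with no strong convexity and no assumption on the Pareto radius.

**Theorem 5.2 (Linear rates).** *Suppose $\bar\varkappa<\infty$. For every base and every start:*

*(a) MWPG satisfies $u_0(\mu_{k+1})\le\big(1-\frac1{116\bar\varkappa}\big)u_0(\mu_k)$.*

*(b) MWAPG-C satisfies $u_0(\mu_k)\le\frac{464\,\bar\varkappa}{(k+1)^2}\,u_0(\mu_0)$. If it is restarted every $\lfloor31\sqrt{\bar\varkappa}\rfloor$ steps, each cycle at least halves $u_0$.*

*(c) The iterates in (a), and the restart points in (b), converge to some $Z_{\pi_\lambda}$, with $\|X^k-Z_{\pi_\lambda}\|_\nu^2\le232\,\overline{\mathsf M}\,u_0(\mu_k)$.*

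These orders cannot be improved for any family of targets. Let $N_0(\nu)$ be the least $N$ such that, from every start, MWPG halves $u_0$ within $N$ steps. Define $N_1(\nu)$ in the same way, but allow any momenta $\gamma_k\in[0,1]$, chosen with full knowledge of the problem and the start. This class contains MWAPG-C and MWAPG-SC with every restart schedule.

**Theorem 5.3 (Halving times).** *For every base, $N_0(\nu)\ge L\mathcal E(\nu)/24$ and $N_1(\nu)^2\ge L\mathcal E(\nu)/24$. Consequently, whether or not $\bar\varkappa$ is finite,*
$$\frac{\bar\varkappa}{7776}\le\sup_\nu N_0(\nu)\le110\,\bar\varkappa,\qquad\frac{\sqrt{\bar\varkappa}}{89}\le\sup_\nu N_1(\nu)\le31\sqrt{\bar\varkappa}.$$

## 6. Examples

### 6.1 Strong convexity outside a ball

If every $V_i$ is $m$-strongly convex, then $\delta V_\lambda\ge m|x-y|^2/8$. Hence $\bar\varkappa\le8L/m$, which recovers the known orders.

Now let the $V_i$ be convex and $C^2$, with $\nabla^2V_i\succeq mI$ only outside a common ball of radius $R$. On a segment of length $s$, the midpoint gap is the integral of the second derivative against $\frac12\min(t,s-t)\,dt$. Therefore
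$$\delta V_\lambda\ge m\big(s^2/8-Rs/2\big),\tag{7}$$
which is at least $ms^2/16$ for $s\ge8R$. So $\bar\varkappa\le L\max(64R^2,16/m)$ in every dimension.

### 6.2 Lifting can cost a factor of the dimension

Let $V=\frac12\operatorname{dist}(\cdot,[-1,1]^d)^2$, so $L=1$. Opposite corners of the cube give $\mathsf M(V)\ge4d$. The computation (7), applied in each coordinate, gives $\delta V\ge|x-y|^2/16-d$. Hence $\mathsf M(V)\le16d$.

The target is a product, and Talagrand's inequality tensorizes, so $T(\pi)$ is bounded independently of $d$. Yet the halving times are $\Theta(d)$ and $\Theta(\sqrt d)$. Gaussian bases suffice for these lower bounds, because the variance along the main diagonal is at least $d/3$.

### 6.3 A log-Sobolev inequality is not enough

On $\mathbb R^2$, let $V(x)=\|x\|_4^2$. This potential is convex and $6$-smooth, and $V\ge|x|^2/\sqrt2$. A log-concave measure with Gaussian tails satisfies a log-Sobolev inequality (Bobkov, 1999), so the Wasserstein gradient flow converges exponentially.

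However, $0\le V(R,t)-V(R,0)\le t^4/(2R^2)$. The points $(R,\pm\sqrt R)$ thus have $c_V\le\frac12$ and squared distance $4R$, so $\mathsf M(V)=\infty$. By Theorems 4.2(b) and 5.3, there is a base for which no choice of momenta gives a finite halving time.

### 6.4 Conflict between targets

On $\mathbb R$, let $V_\pm(x)=\frac12\operatorname{dist}(x,[-R,R])^2\pm Rx$. Then $|V_\pm'(x)|\ge|x\pm2R|/3$, so the oscillation of $V_\pm$ on $[x,y]$ is at least $|x-y|^2/24$. This oscillation is also at most $|V_\pm(y)-V_\pm(x)|+2\delta V_\pm\le2(1+c_{V_\pm})$. Hence $\mathsf M(V_\pm)\le48$.

The average of $V_+$ and $V_-$ vanishes on $[-R,R]$, so the pair has $\bar\varkappa\ge4R^2$. Two well-conditioned targets can therefore form an arbitrarily ill-conditioned multiobjective problem. Chehab et al. (2025) observed a related loss for geometric tempering.

### 6.5 Product targets

Section 6.2 is a case of a general fact, which is an exact converse to Kolesnikov's inequality.

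**Corollary 6.1 (Tensor powers).** *Let $\pi=e^{-V}$ with $V$ finite and convex, and let $m\ge0$ be the largest strong convexity constant of $V$. Then*
$$\sup_n\ \sup_\nu\ T_\nu(\pi^{\otimes n})=\frac2m\in(0,\infty].$$
*The value is unchanged if only Gaussian bases are allowed.*

## 7. Conclusion

The explicit number $\bar\varkappa$ determines the base-uniform halving times of the lifted methods for every family of smooth log-concave targets. The entropy does contribute curvature after lifting, but in the worst case only as much as on the worst convex piece of a Pareto point.

Our lower bounds let the base and the start vary independently. A particular base, or the particular run from $X^0=\mathrm{Id}$, may behave better. We assume exact proximal steps, and we have not optimized the universal constants.

## Appendix A. Proof of the upper bound in Theorem 4.1

Write $c=c_V$ and $\mathsf M=\mathsf M(V)$, and assume $\mathsf M<\infty$.

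The function $\chi$ is even, convex and $\frac12$-Lipschitz. It satisfies
$$\chi(a+b)\le2\chi(a)+2\chi(b),\qquad\tfrac12\chi(a+b)+\tfrac12\chi(a-b)\le\chi(a)+\chi(b),\tag{8}$$
$$\chi(t)\le\tfrac12(t+e^{-t}-1),\qquad e^{-t/2}\chi(t)\le\tfrac12(1-e^{-t/2})^2.\tag{9}$$
The first part of (8) follows from convexity and $\cosh2s\le\cosh^4s$. The second follows from $\cosh(a+b)\cosh(a-b)=\cosh^2a+\sinh^2b\le\cosh^2a\cosh^2b$. For the first part of (9), integrate $|\chi'(t)|\le\frac12|\tanh\frac t2|\le\frac12|1-e^{-t}|$. For the second, use $\chi(t)\le t^2/8$ and $(1-e^{-s})^2\ge s^2e^{-s}$.

We first construct a bounded function whose midpoint gap makes up for what $c$ lacks at short distances.

**Lemma A.1 (Bounded weight).** *There is a Borel function $\phi:\Omega\to[0,1]$ such that*
$$\delta\phi(y_0,y_1)\ge\frac{|y_0-y_1|^2}{4\mathsf M}-c(y_0,y_1)\qquad(y_0,y_1\in\Omega).$$

*Proof.* For $x\in\Omega$ and $p\in\partial V(x)$, define
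$$h_{x,p}(z)=\tfrac12\big[V(z)-V(x)-\langle p,z-x\rangle\big]+\chi\big(V(z)-V(x)\big),\qquad f_{x,p}(z)=\frac{|z-x|^2}{\mathsf M}-h_{x,p}(z).$$
Let $\phi=\sup_{x,p}f_{x,p}$, which is lower semicontinuous. The subgradient inequality at $(x+z)/2$ gives $h_{x,p}(z)\ge c(x,z)$, so $\phi\le1$ by (2). The choice $x=z$ gives $\phi\ge0$.

Fix $y_0,y_1$, and put $a=\frac12(V(y_0)+V(y_1))-V(x)$ and $b=\frac12(V(y_1)-V(y_0))$. With all gaps evaluated at $(y_0,y_1)$, the Lipschitz bound and (8) give
$$\delta h_{x,p}=\tfrac12\delta V+\tfrac12\chi(a-b)+\tfrac12\chi(a+b)-\chi(a-\delta V)\le\delta V+\chi(b)\le c.$$
Hence
$$f_{x,p}\Big(\frac{y_0+y_1}2\Big)\le\frac{\phi(y_0)+\phi(y_1)}2-\frac{|y_0-y_1|^2}{4\mathsf M}+c(y_0,y_1).$$
Take the supremum over $(x,p)$. ∎

Now fix a base $\nu$ and $\mu\in\mathcal P_2$ with $D=\mathrm{KL}(\mu\|\pi)<\infty$. Expectations are taken under $\nu$. Put
$$X=Z_\pi,\quad Y=Z_\mu,\quad\bar X=\frac{X+Y}2,\quad\ell=\log\frac{\mu(Y)}{\pi(Y)},\quad r=e^{-\ell/2},\quad\beta=1-\mathbb Er.$$
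The points $X,Y,\bar X$ lie in $\Omega$ almost surely, and $\mathbb E\ell=D$. For Borel $w\ge0$,
$$\mathbb E\,w(X)=\int w\,d\pi,\qquad\mathbb E[r^2w(Y)]=\int_{\{\mu>0\}}w\,d\pi\le\int w\,d\pi.\tag{10}$$
Taking $w=1$ gives $\mathbb E(1-r)^2\le2\beta$. Since $r\ge1-\ell/2$, we also have $\beta\le D/2$.

**Step 1: the midpoint map.** Let $A$ and $B$ be the Alexandrov Hessians of the potentials of $X$ and $Y$. By (F2), $\det A=\nu e^{V(X)}$ and $\det B=\nu e^{V(Y)-\ell}$ almost surely. Concavity of $\det^{1/d}$ gives
$$e^{-V(\bar X)}\det\frac{A+B}2\ge\nu\,r\,e^{\Gamma},\qquad\Gamma:=\delta V(X,Y)+\chi\big(V(Y)-V(X)-\ell\big)\ge0.$$
The map $\bar X$ is the gradient of a convex function with Hessian $(A+B)/2$. So (F2), with $f=we^{-V}$, yields
$$\mathbb E\big[r\,e^\Gamma w(\bar X)\big]\le\int w\,d\pi\qquad(w\ge0).\tag{11}$$

**Step 2: the mean of $c$.** By (8), $c(X,Y)\le2\Gamma+2\chi(\ell)$. Take $w=1$ in (11). Since $re^\Gamma\ge1+\Gamma-\ell/2$, we get $\mathbb E\Gamma\le D/2$. By (9) and $\mathbb Ee^{-\ell}\le1$, also $\mathbb E\chi(\ell)\le D/2$. Thus
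$$\mathbb E\,c(X,Y)\le2D.\tag{12}$$
Similarly, $\mathbb E[r\Gamma]\le\mathbb E[r(e^\Gamma-1)]\le\beta$, and (9) gives $\mathbb E[r\chi(\ell)]\le\frac12\mathbb E(1-r)^2\le\beta$. Thus
$$\mathbb E[r\,c(X,Y)]\le4\beta.\tag{13}$$

**Step 3: inserting the weight.** Let $w=e^{\phi-1}$, with values in $[1/e,1]$. The Cauchy–Schwarz inequality with (10), and then (11) applied to $1-w$, give
$$\mathbb E\big[r\sqrt{w(X)w(Y)}\big]\le\int w\,d\pi,\qquad\mathbb E\big[r\,(1-w(\bar X))\big]\le1-\int w\,d\pi.$$
When we add them, the integral of $w$ cancels:
$$\mathbb E\Big[r\big(\sqrt{w(X)w(Y)}-w(\bar X)\big)\Big]\le\beta.$$
By Lemma A.1 and $e^s-1\ge s$,
$$\sqrt{w(X)w(Y)}-w(\bar X)=w(\bar X)\big(e^{\delta\phi(X,Y)}-1\big)\ge\frac{|X-Y|^2}{4e\mathsf M}-c(X,Y).$$
Combining this with (13), we obtain
$$\mathbb E\big[r|X-Y|^2\big]\le20e\,\mathsf M\beta.\tag{14}$$

**Step 4: removing $r$.** By (2), $|X-Y|^2\le\min(|X-Y|^2,\mathsf M)+\mathsf M\,c(X,Y)$. Since $1\le2r+(1-r)^2$, it follows that
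$$|X-Y|^2\le2r|X-Y|^2+\mathsf M(1-r)^2+\mathsf M\,c(X,Y).$$
Take expectations, and use (12), (14) and $\beta\le D/2$:
$$\|X-Y\|_\nu^2\le(40e+2)\mathsf M\beta+2\mathsf MD\le(20e+3)\,\mathsf MD\le58\,\mathsf MD.\qquad∎$$

## Appendix B. Proof of the lower bounds in Theorem 4.1, and of Theorem 4.2(a)

Write $Q_V(x,y)=|x-y|^2/(1+c_V(x,y))$. On a thin cone around $[x,y]$, we build a perturbation that is far from *every* log-concave density. This lets us bound the distance to all Pareto points at once.

**Lemma B.1 (Needles).** *Let $\pi=e^{-V}$ be log-concave, and let $x\ne y$ lie in $\Omega$. There are a convex body $C\subset\Omega$, contained in the $1$-neighbourhood of $[x,y]$, and a probability density $\mu'$ on $C$ such that*
$$\mathrm{KL}(\mu'\|\pi_C)\le4\big(1+c_V(x,y)\big),\qquad\mathcal W_2(\mu',\rho)\ge|x-y|/9\quad\text{for every log-concave density }\rho.$$

*Proof.* Put $c=c_V(x,y)$, $x_t=(1-t)x+ty$ and $a(t)=(1-t)e^{V(x)/d}+te^{V(y)/d}$. For small $\tau>0$, let
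$$C=\{x_t+\tau a(t)z:\ t\in[0,1],\ z\perp y-x,\ |z|\le1\}.$$
As $\tau\to0$, the density of the coordinate $t$ under $\pi_C$ converges uniformly to the probability density $q(t)\propto a(t)^{d-1}e^{-V(x_t)}$.

The function $d\log a(t)-V(x_t)$ is concave, vanishes at $0$ and $1$, and equals $c$ at $\frac12$. It therefore takes values in $[0,2c]$. Since $\chi(s)\ge|s|/2-d\log2$, the oscillation of $\log a$ is $|V(y)-V(x)|/d\le2c+\log4$. Hence $\log q$ oscillates by at most $4c+\log4$, and $q\ge e^{-4c}/4$.

Let $C_0$ and $C_1$ be the parts of $C$ where $t\le\frac1{27}$ and $t\ge\frac{26}{27}$. Because $54<e^4$, both have $\pi_C$-mass at least $\frac12e^{-4-4c}$ for small $\tau$. Then $\mu'=\frac12(\pi_{C_0}+\pi_{C_1})$ satisfies the KL bound.

For the distance, use the $1$-Lipschitz functions $f_s(t)=(\frac{25}{54}-|t-s|)_+$. Under $\mu'$, the mean of $f_{1/2}$ is $0$, while the means of $f_{1/54}$ and $f_{53/54}$ are at least $\frac29$. Extend $t$ to $\mathbb R^d$ by orthogonal projection, and let $F(s)$ be the mean of $f_s$ under $\rho$. By (F3), $F$ is log-concave. With $\omega=\mathcal W_2(\mu',\rho)/|x-y|$, we get
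$$\omega\ge F(\tfrac12)\ge\min\big\{F(\tfrac1{54}),F(\tfrac{53}{54})\big\}\ge\tfrac29-\omega.\qquad∎$$

Call a convex body $C$ a *cell* of a convex function $\psi:\mathbb R^d\to\mathbb R$ if $C=\arg\min(\psi-\langle p,\cdot\rangle)$ for some $p$. Every convex body $C$ is a cell of $\operatorname{dist}(\cdot,C)$.

**Lemma B.2 (Cells).** *Let $C\subset\Omega$ be a cell of $\psi$, let $\mu'$ be a probability density on $C$, and put $\mu=\pi\mathbf 1_{C^c}+\pi(C)\mu'$. Then $\mathrm{KL}(\mu\|\pi)=\pi(C)\,\mathrm{KL}(\mu'\|\pi_C)$.*

*Suppose that bases $\nu_n$ converge narrowly to $(\nabla\psi)_\#\pi$, and that $\rho_n\in\mathcal P_2$ converge narrowly to a log-concave density $\rho$. Then*
$$\liminf_n\|Z_\mu-Z_{\rho_n}\|_{\nu_n}^2\ge\pi(C)\,\mathcal W_2^2(\mu',\rho')$$
*for some log-concave density $\rho'$. If $\rho=\pi$, one can take $\rho'=\pi_C$.*

*Proof.* The KL identity is immediate. Since $\nabla\psi=p$ a.e. on $C$, we have $(\nabla\psi)_\#\mu=(\nabla\psi)_\#\pi$.

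The laws $(\mathrm{Id},Z_\mu,Z_{\rho_n})_\#\nu_n$ are tight. Along a subsequence that realizes the lower limit, they converge to the law of a triple $(\xi,Y,X)$. The lower limit is at least $\mathbb E|X-Y|^2$.

Both $Y\sim\mu$ and $X\sim\rho$ are absolutely continuous. So (F1) gives $\xi=\nabla\psi(Y)=\nabla\psi'(X)$ for some convex $\psi'$, and we may take $\psi'=\psi$ if $\rho=\pi$. Let $C'=\arg\min(\psi'-\langle p,\cdot\rangle)$, a convex set. Up to null sets,
$$\{Y\in C\}=\{\xi=p\}=\{X\in C'\}.$$
This event has probability $\pi(C)$. Conditionally on it, $Y\sim\mu'$ and $X\sim\rho':=\rho(\cdot\mid C')$, which is log-concave. ∎

**Proof of the lower bounds in Theorem 4.1.** Lemma B.1 with $\rho=\pi_C$ gives $T(\pi_C)\ge Q_V(x,y)/324$. This proves the first inequality. For the second, take any $C$, let $\psi=\operatorname{dist}(\cdot,C)$, and let $\nu_n$ be $(\nabla\psi)_\#\pi$ convolved with $\mathcal N(0,I/n)$. Lemma B.2 with $\rho_n=\pi$ and arbitrary $\mu'$ gives $\sup_nT_{\nu_n}(\pi)\ge T(\pi_C)$. ∎

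**Proof of Theorem 4.2(a).** For the upper bound, apply Theorem 4.1 at the minimizing $\lambda$ in (5).

For the lower bound, fix $\lambda$ and $x\ne y$. Take $C$ and $\mu'$ from Lemma B.1 for $\pi=\pi_\lambda$, and take $\mu$ from Lemma B.2. By (5), $u_0(\mu)\le4\pi(C)(1+c_{V_\lambda}(x,y))$.

Let $C$ be a cell of $\psi$, and let bases $\nu_n$ converge narrowly to $(\nabla\psi)_\#\pi_\lambda$. Choose $\lambda_n$ that attains $\inf_{\lambda'}\|Z_\mu-Z_{\pi_{\lambda'}}\|_{\nu_n}^2$ up to $1/n$. Every subsequence has a further subsequence along which $\pi_{\lambda_n}$ converges to a Pareto point, and Pareto points are log-concave. By the two lemmas, the lower limit of the infima is at least $\pi(C)|x-y|^2/81$. Therefore
$$\liminf_n\mathcal E(\nu_n)\ge Q_{V_\lambda}(x,y)/324.\tag{15}$$
Take the supremum over $\lambda,x,y$. ∎

## Appendix C. Proof of Theorem 4.2(b)

Write $V=V_\lambda$ and $\pi=\pi_\lambda$.

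**Step 1: the needles escape in one direction.** Take pairs with $Q_j=Q_V(x_j,y_j)\to\infty$ and $|x_j|\ge|y_j|$. Then $|x_j|\ge|x_j-y_j|/2\to\infty$.

On a segment $[x,y]$, the chord of $V$ exceeds $V$ by at most $2\delta V(x,y)$. So for $y'\in[x,y]$,
$$\delta V(x,y')\le2\delta V(x,y),\qquad|V(y')-V(x)|\le|V(y)-V(x)|+2\delta V(x,y).$$
By (4), $c_V(x,y')\le3c_V(x,y)$.

Replace $y_j$ by $x_j+Q_j^{-1/4}(y_j-x_j)$. The new ratios are at least $Q_j^{1/2}/3$, and now $|x_j-y_j|=o(|x_j|)$. Pass to a subsequence with $x_j/|x_j|\to e$, and let $C_j$ be the bodies of Lemma B.1.

Put $f(x)=\sqrt{1+|x|^2}-2\langle x,e\rangle$ and $S_t=\{f\le-t\}$ for $t\ge0$. The function $f$ is Lipschitz with positive definite Hessian. Each $S_t$ contains $C_j$ for all large $j$. On $S_t$ we have $2\langle x,e\rangle\ge|x|+t$.

**Step 2: construction.** Start from $\psi_0=0$ and $s_0=0$. Suppose $\psi_{n-1}$ is convex, Lipschitz, and affine on $S_{s_{n-1}}$. Choose $j$ with $C_j\subset S_{s_{n-1}}$ and $Q_V(x_j,y_j)>324n$. Put
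$$g_n(x)=\max\Big\{\operatorname{dist}(x,C_j),\ 3\langle x,e\rangle-3\max_{z\in C_j}\langle z,e\rangle\Big\}.$$
This nonnegative convex function vanishes exactly on $C_j$. It is affine on $S_{s_n}$ for a large enough $s_n\ge s_{n-1}+1$, because the second term dominates there.

For any $\eta_n>0$, the body $C_j$ is a cell of $\hat\psi_n=\psi_{n-1}+\eta_ng_n$. By (15), there is $r_n>0$ such that $\mathcal E(\nu)\ge n$ for every base $\nu$ within $\mathcal W_2$-distance $r_n$ of $(\nabla\hat\psi_n)_\#\pi$. Set $\psi_n=\hat\psi_n+\eta_n'(f+s_n)_+$ with $\eta'_n>0$. This function is affine on $S_{s_n}$, so the induction continues.

Choose the coefficients in order, so that the $k$-th added term has Lipschitz constant at most $2^{-k}$ times the minimum of $1$ and all radii defined before it.

**Step 3: the limit.** The functions $\psi_n-\psi_n(0)$ converge to a Lipschitz convex function $\psi$, and $\operatorname{Lip}(\psi-\hat\psi_n)<r_n$ for all $n$. Let $\nu=(\nabla\psi)_\#\pi$, which has compact support.

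On any ball, $f+s_n>0$ for large $n$, so $\psi$ is strongly convex there. Thus $\nabla\psi$ has a Lipschitz inverse on that ball, and $\nu$ is absolutely continuous. Finally, $\mathcal W_2(\nu,(\nabla\hat\psi_n)_\#\pi)<r_n$ gives $\mathcal E(\nu)\ge n$ for every $n$. ∎

## Appendix D. Gaussian bases

**Proof of Proposition 4.3.** Use coordinates $(z,t)\in e^\perp\times\mathbb R$, in which the given line is $\{z=z_0\}$. Let $\nu_n=\mathcal N(0,I_{d-1})\otimes\mathcal N(0,1/n)$. Let $\mu\in\mathcal P_2$ have the same $z$-marginal $\pi^\perp$ as $\pi$.

As in Lemma B.2, take a limit $(\xi,Y,X)$ of $(\mathrm{Id},Z_\mu,Z_\pi)_\#\nu_n$. Since $\xi\in e^\perp$, the pairs $(\xi,X^\perp)$ and $(\xi,Y^\perp)$ have cyclically monotone supports in $e^\perp\times e^\perp$. They have the same marginals, so (F1) gives $X^\perp=Y^\perp$. Let $\bar t_\mu(z)$ and $\bar t_\pi(z)$ be the conditional means of $t$. Jensen's inequality gives
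$$\sup_nT_{\nu_n}(\pi)\cdot\mathrm{KL}(\mu\|\pi)\ge\mathbb E|X-Y|^2\ge\int|\bar t_\mu-\bar t_\pi|^2\,d\pi^\perp.$$

Now let $\mu(dt\mid z)\propto e^{st}\pi(dt\mid z)$ for $z$ in a small ball around $z_0$, and leave the other fibres unchanged. An integrable log-concave density decays exponentially. So for small $s$, the conditional means and conditional KL divergences are continuous in $z$. Shrink the ball to $z_0$, and then let $s\to0$. The mean shifts by $s\sigma^2+o(s)$, and the divergence is $s^2\sigma^2/2+o(s^2)$. The ratio tends to $2\sigma^2$. ∎

**Proof of Corollary 6.1.** The potential of $\pi^{\otimes n}$ is $m$-strongly convex. For $m>0$, the lifted KL divergence is then $m$-strongly convex on the cone, and it is minimal at $Z_{\pi^{\otimes n}}$. This gives Kolesnikov's bound $T_\nu\le2/m$.

Conversely, let $V$ be twice differentiable at $x_0$ in Alexandrov's sense, let $|e|=1$, and put $\kappa=\langle D^2V(x_0)e,e\rangle$. The singular part of the Hessian of $V$ is positive semidefinite, so the infimum of all such $\kappa$ is $m$.

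In $(\mathbb R^d)^{2n}$, take the line through $(x_0,\dots,x_0)$ with direction $(e,-e,\dots,e,-e)/\sqrt{2n}$. Up to a constant, the potential of $\pi^{\otimes2n}$ on this line is
$$U_n(t)=n\Big[V\Big(x_0+\frac{te}{\sqrt{2n}}\Big)+V\Big(x_0-\frac{te}{\sqrt{2n}}\Big)-2V(x_0)\Big].$$
It is even and converges locally uniformly to $\kappa t^2/2$. The variance $\sigma_n^2$ on this line is at least the mean of $t^2$ conditioned on $|t|\le R$. Letting $n\to\infty$ and then $R\to\infty$ gives $\liminf\sigma_n^2\ge1/\kappa$, with $1/0=\infty$. Proposition 4.3 completes the proof. ∎

## Appendix E. Proofs of Theorems 5.2 and 5.3

We begin with two observations that hold for all momenta $\gamma_k\in[0,1]$.

**Step lengths.** Let $a_k=\|X^k-X^{k-1}\|_\nu^2$, so $a_0=0$. As in Nguyen (2026, Lemma 5.2), (6) with $W=X^k$ gives $\Theta_k\le\frac L2(\gamma_k^2a_k-a_{k+1})$. Summing and using the definition of $u_0$,
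$$-u_0(\mu_0)\le\max_i\big[G_i(\mu_k)-G_i(\mu_0)\big]\le\sum_{j<k}\Theta_j\le-\frac L2a_k.\tag{16}$$
For MWPG, the last term improves to $-\frac L2\sum_{j\le k}a_j$.

**Limits.** Suppose $X_j\to X$ in $\mathcal K_\nu$ and $u_0((X_j)_\#\nu)\to0$. By (5), Pinsker's inequality and compactness of $\Delta_K$, a subsequence of $(X_j)_\#\nu$ converges in total variation to some $\pi_\lambda$. Hence $X=Z_{\pi_\lambda}$.

### Proof of Theorem 5.2

**Step 1: $\bar\varkappa\ge1/29$.** Translating $\pi_\lambda$ by $\pm v$ moves its Brenier map by $|v|$. For one of the two signs, the translate has KL divergence at most $L|v|^2/2$ from $\pi_\lambda$. So $2/L\le T_\nu(\pi_\lambda)\le58\overline{\mathsf M}$.

**Step 2: MWPG.** Let $D=\mathrm{KL}(\mu_k\|\pi_{\lambda^k})\ge u_0(\mu_k)$ and $s=1/(58\bar\varkappa)\le\frac12$. Apply (6) with $W=(1-s)X^k+sZ_{\pi_{\lambda^k}}$. Convexity and Theorem 4.1 give
$$\Theta_k\le-sD+29\bar\varkappa s^2D=-\frac D{116\bar\varkappa}.$$
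The definition of $u_0$ gives $u_0(\mu_{k+1})\le u_0(\mu_k)+\Theta_k$. This proves (a).

**Step 3: the size of level sets.** Suppose $G_i(\rho)\le G_i(\mu)$ for all $i$, and let $\lambda$ attain the minimum in (5) for $\mu$. Then $\mathrm{KL}(\rho\|\pi_\lambda)\le\mathrm{KL}(\mu\|\pi_\lambda)=u_0(\mu)$. Theorem 4.1 and the triangle inequality give
$$\|Z_\rho-Z_\mu\|_\nu^2\le232\,\overline{\mathsf M}\,u_0(\mu).\tag{17}$$

**Step 4: MWAPG-C.** We recall the energy estimate of Tanabe et al. (2023a) and Nguyen (2026). Fix $\rho$ of finite entropy, and put
$$\sigma_k=\min_i[G_i(\mu_k)-G_i(\rho)],\qquad U^k=X^{k-1}+t_k(X^k-X^{k-1}),\qquad W=X^k+\frac{Z_\rho-X^k}{t_{k+1}}.$$
Then $t_{k+1}(W-Y^k)=Z_\rho-U^k$ and $t_{k+1}(W-X^{k+1})=Z_\rho-U^{k+1}$. By convexity, the sum in (6) is at most $-\sigma_k/t_{k+1}$. Also $\sigma_{k+1}\le\sigma_k+\Theta_k$ and $t_{k+1}^2-t_{k+1}=t_k^2$. So $t_k^2\sigma_k+\frac L2\|U^k-Z_\rho\|_\nu^2$ is nonincreasing. Since $t_k\ge(k+1)/2$ for $k\ge1$,
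$$\sigma_k\le\frac{2L\|X^0-Z_\rho\|_\nu^2}{(k+1)^2}.$$
If $\sigma_k>0$, then (16) gives $G_i(\rho)<G_i(\mu_k)\le G_i(\mu_0)$ for all $i$, so (17) applies with $\mu=\mu_0$. The supremum over $\rho$ gives (b), since $31^2\ge2\cdot464$.

**Step 5: the maps.** Along the sequences in (c), no objective increases. By (17), they are Cauchy and satisfy the stated distance bound to their limit. The limit is a Pareto map by the observation on limits. ∎

### Proof of Theorem 5.3

Fix $\nu$. Let $A=N_0(\nu)$ for MWPG, or $A=N_1(\nu)^2$ with momentum, and assume $A<\infty$. By (16), a halving run from a start of merit $u$ moves the map by at most $\sqrt{2Au/L}$. For MWPG this follows from the Cauchy–Schwarz inequality, and with momentum from the triangle inequality.

From any start, concatenate infinitely many halving runs. The $j$-th run, $j\ge0$, starts with merit at most $2^{-j}u_0(\mu_0)$. So the endpoints converge, their limit is some $Z_{\pi_\lambda}$, and
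$$\|X^0-Z_{\pi_\lambda}\|_\nu^2\le\frac{2A\,u_0(\mu_0)}{L\,(1-2^{-1/2})^2}\le\frac{24A}L\,u_0(\mu_0).$$
Hence $\mathcal E(\nu)\le24A/L$. Theorem 4.2(a) now gives the lower bounds, because $24\cdot324=7776\le89^2$.

For the upper bounds, Theorem 5.2(b) gives $N_1(\nu)\le31\sqrt{\bar\varkappa}$. Theorem 5.2(a) and $\bar\varkappa\ge1/29$ give $N_0(\nu)\le116\bar\varkappa\log2+1\le110\bar\varkappa$. ∎
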